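# The Sharp Order of Parametric Approximation in Elliptic Control with Control Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

*A Poisson control problem on a planar convex domain, with Robin boundary conditions, a positive control cost and an upper bound on the control, is studied as a function of $m$ parameters. The bound is imposed exactly or by a penalty. For data that are twice continuously differentiable in the parameters, the optimal state is shown to be delta-convex, uniformly in the conforming discretization and without any assumption on the active set. Hence $N$ linear predictors approximate it with error $O(N^{-2/m})$. The main result is that smooth data do not improve this order. For every control cost and every constant positive bound, imposed exactly or by the quadratic loss, there is a target that is $C^\infty$ in space and parameters for which even the integral of the state admits no higher order of approximation by piecewise rational functions on convex cells. Over every $C^k$ class of targets, the same barrier holds for all deterministic methods that use only inexact samples of this integral.*

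**2020 AMS subject classifications:** 49K40, 49K20, 41A25, 65K10, 90C31

**Keywords:** Optimal control, elliptic equation, control reduction, penalty technique, parametric approximation, delta-convex mapping.

## 1 Problem and Optimality Characterization

This paper determines how well the solution of a control constrained elliptic problem can be approximated as a function of parameters. Let $\Omega\subset\mathbb R^2$ be a bounded convex domain, and let $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L_2(\Omega)$. The problem is

$$
\begin{aligned}
&\tfrac12\|y-q\|^2+\tfrac\alpha2\|u\|^2\to\min!\\
\text{s.t.}\quad&-\Delta y=u\ \text{ in }\Omega,\qquad y+\partial_ny=0\ \text{ on }\partial\Omega,\qquad u\le b\ \text{ a.e. in }\Omega,
\end{aligned}\tag{1}
$$

with $q\in L_2(\Omega)$, $b\in L_\infty(\Omega)$ and $\alpha>0$. There are no state constraints. As in Grossmann, Kunz and Meischner [7], the bound may be replaced by a penalty $\int_\Omega\phi(u-b,s)$ with $\partial_t\phi(t,s)=\psi(t/s)$, where

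$$
\psi(t)=t_+\qquad\text{or}\qquad\psi(t)=\delta\Big(1+\frac t{\sqrt{1+t^2}}\Big),\quad\delta>0.\tag{2}
$$

These are the quadratic loss and the smoothed exact penalty. The exact bound is counted as the quadratic loss with $s=0$. The data depend on a parameter $\theta\in\Theta:=[-1,1]^m$.

Eliminating the control leaves only the smoother state and adjoint [9]. This reduction was used in [7] to follow the solution along the penalty parameter, and sharp mesh-independent estimates at the end of the quadratic loss path were obtained in [8]. For general parameters, the known results that need no assumption on the active set are of first order: Lipschitz stability [12], and directional expansions with a remainder $o(|\theta-\theta_0|)$ [6]. Lipschitz stability gives the error $O(N^{-1/m})$ from $N$ solutions. Reduced bases for the control reduced system are analyzed in [1].

Without the bound, the dependence on analytic parameters is analytic, and methods of high order apply [10]. With the bound and smooth data, one might expect the dependence to be piecewise smooth, so that adaptivity would restore high order, at least for a quantity such as

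$$
\mathcal M(\theta):=\int_\Omega y(\theta).
$$

We show that the error $O(N^{-2/m})$ can always be reached if the data are $C^2$ in $\theta$ (Theorems 2 and 3). We then show that the expectation above is false. For the exact bound and the quadratic loss, with constant $b>0$, no higher order holds for $\mathcal M$, even with a $C^\infty$ target (Theorems 4 and 5).

Let $V_h$ be $H^1(\Omega)$ or any finite dimensional subspace of it. Define $Su\in V_h$ by

$$
\int_\Omega\nabla Su\cdot\nabla z+\int_{\partial\Omega}(Su)z=(u,z)\qquad\forall z\in V_h .
$$

Then $S$ is self-adjoint and positive semidefinite on $L_2(\Omega)$, and the state equation is read as $y=Su$. The control is not discretized. For the two penalties put

$$
g(v):=-\frac v\alpha-\kappa\Big(-\frac v\alpha-b\Big)_+\qquad\text{and}\qquad g(v):=b+\pi_s\Big(-\frac v\alpha-b\Big),\tag{3}
$$

respectively. Here $\kappa:=1/(1+\alpha s)$, and $\pi_s$ is the inverse of $t\mapsto t+\psi(t/s)/\alpha$. The following characterization is standard (compare [7, 9]).

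**Theorem 1** *The problem has a unique solution. Its state is the unique zero of*

$$
\mathcal F(y):=y-S\,g(S(y-q)),\tag{4}
$$

*and its control is $u=g(S(y-q))$. Moreover,*

$$
(\mathcal F(y)-\mathcal F(y'),y-y')\ge\|y-y'\|^2\qquad\forall y,y'\in L_2(\Omega).\tag{5}
$$

**Proof:** The reduced objective is strongly convex. With the adjoint $v=S(y-q)$, its optimality condition is $\alpha u+v+\psi((u-b)/s)=0$, or $u=\min\{b,-v/\alpha\}$ if $s=0$. This means $u=g(v)$. Since $g$ is nonincreasing and $S$ is self-adjoint, (5) follows. ■

## 2 Delta-Convexity Applied to the Control Reduced System

Let $F$ map a convex subset $\Xi$ of a Euclidean space into a Hilbert space. For $\xi,\xi'\in\Xi$ and $t\in[0,1]$ write

$$
\triangle F:=tF(\xi)+(1-t)F(\xi')-F(t\xi+(1-t)\xi').
$$

A continuous real function $\varphi$ is a *majorant* of $F$ if always $\|\triangle F\|\le\triangle\varphi$. For scalar $F$ this says that $\varphi\pm F$ are convex. Mappings with a majorant are the *delta-convex* mappings of Veselý and Zajíček [15], who call $\varphi$ a control function.

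Let $[F]$ be the least $c$ such that $F$ and some majorant $\varphi_F$ are both $c$-Lipschitz. This is a seminorm. By the Arzelà–Ascoli theorem it is lower semicontinuous under pointwise convergence. A $C^2$ mapping on $\Theta$ has a majorant $C|\theta|^2$.

The next two lemmas are quantitative forms of the composition, implicit function and mixing theorems in [15]. Proofs are included because uniform constants are needed.

**Lemma 1** *The function $\varphi_G\circ F+2[G]\varphi_F$ is a majorant of $G\circ F$. Hence*

$$
[G\circ F]\le3[G][F],\qquad[F_1F_2]\le C\big([F_1]\sup|F_2|+[F_2]\sup|F_1|\big),\tag{6}
$$

*where $F_1,F_2$ are scalar and $C$ is an absolute constant.*

**Proof:** Insert the values of $G$ and $\varphi_G$ at $tF(\xi)+(1-t)F(\xi')$. This gives
$$
\|\triangle(G\circ F)\|\le\triangle(\varphi_G\circ F)+2[G]\,\|\triangle F\|.
$$
For the product, normalize the factors and compose with multiplication on $[-1,1]^2$. ■

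**Lemma 2** *Let $H:\mathbb R\times\Xi\to\mathbb R$ satisfy $[H]\le c$ and $H(t',\xi)-H(t,\xi)\ge t'-t$ for $t'\ge t$. Then the zero $t(\xi)$ of $H(\cdot,\xi)$ satisfies $[t(\cdot)]\le C(c)$.*

**Proof:** The zero is $c$-Lipschitz. The function $K:=\varphi_H+|H|$ is convex and $2c$-Lipschitz. For integers $i$ put
$$
K_i(\xi):=\inf_t\,(K(t,\xi)-it).
$$
Each $K_i$ is either identically $-\infty$, or convex and $2c$-Lipschitz. The finite ones have consecutive indices in $[-2c,2c]$. Since $K_i$ is concave in $i$, the functions $f_i:=K_i-K_{i+1}$ increase with $i$. They satisfy $[f_i]\le4c$.

At $t(\xi)$ the derivative of $K(\cdot,\xi)$ jumps by at least 2. The subdifferential therefore contains two consecutive integers, so $t(\xi)=f_i(\xi)$ for some $i$. With the least index $i_0$ we obtain
$$
t(\cdot)=f_{i_0}+\sum_id_i,\qquad d_i:=\min\{(t(\cdot)-f_i)_+,e_i\},\qquad e_i:=f_{i+1}-f_i,
$$
and at each point $d_i$ equals $0$ or $e_i$.

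Let $\varphi_i:=\varphi_{e_i}$. Near a point with $d_i>0$, the function $\varphi_i+d_i$ coincides with the convex function $\varphi_i+e_i$. At a point with $d_i=0$ it is touched from below by $\varphi_i$. Thus on every segment it has a local supporting line at each interior point, and so it is convex. The same argument applies to $\varphi_i+e_i-d_i$. Therefore $2\varphi_i+e_i$ is a majorant of $d_i$. ■

**Theorem 2** *Let $q,b,\alpha,s$ be $C^2$ mappings of $\Theta$ into $L_2(\Omega)$, $L_\infty(\Omega)$, $(0,\infty)$ and $[0,\infty)$. Suppose that their $C^2$ norms and $1/\alpha$ are at most $c$. For the smoothed exact penalty let $\alpha$, $\delta$ and $s>0$ be independent of $\theta$. Then the optimal state $y:\Theta\to L_2(\Omega)$ satisfies*
$$
[y]\le C(\Omega,m,c).
$$
*In particular, the bound does not depend on $V_h$.*

**Proof:** Let $\sigma_1\ge\sigma_2\ge\dots$ be the eigenvalues of $S$, with orthonormal eigenfunctions $e_i$. The undiscretized operator maps $L_2$ into $L_\infty$, so it is Hilbert–Schmidt. By the min-max principle, discretization does not increase the $\sigma_i$. Hence $\sum\sigma_i^2$ is bounded and converges uniformly in $V_h$.

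Let $P$ be the orthogonal projection onto the first $n$ eigenfunctions, with $n$ to be fixed below. Put
$$
k_x:=\sum_i\sigma_ie_i(x)e_i,\qquad\rho_0(x):=\|k_x\|,\qquad\rho_1(x):=\|(I-P)k_x\|.
$$
Then $(Sf)(x)=(k_x,f)$, $Sf=\int_\Omega k_xf(x)\,dx$, $\|\rho_0\|\le C$ and $\|\rho_1\|^2=\sum_{i>n}\sigma_i^2$.

First we arrange that, for almost every $x$ and every scalar function $F$ on $\mathbb R^n\times\Theta$,

$$
[\,g(F)(x)\,]\le C_0[F]+C(1+\rho_0(x)),\tag{7}
$$

with constants independent of $n$. For the smoothed exact penalty, $\pi_s'$ has values in $(0,1]$ and first decreases, then increases. Thus $[\pi_s]\le1$, and (7) follows from (6).

For the quadratic loss, (5) gives $\|y\|\le\|\mathcal F(0)\|\le C$, so the optimal adjoint satisfies $|v(x)|\le C\rho_0(x)$. Truncate the argument of $g$ at this level. This preserves (5) and the solution, and (7) again follows from (6). The majorants supplied by Lemma 1 are measurable in $x$, so they may be integrated.

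Next write $y=p+r$ with $p=Py$. The equation $(I-P)\mathcal F(p+r)=0$ reads
$$
r=\int_\Omega(I-P)k_x\;g\big((k_x,p+r-q)\big)(x)\,dx .
$$
Choose $n$ independently of $V_h$ so that $\max\{C_0,c\}\|\rho_1\|^2\le\frac12$. The right hand side is then a contraction in $r$. Start the iteration from zero and regard the iterates as functions of $(p,\theta)$. By (7),
$$
[r^{l+1}]\le C+C_0\|\rho_1\|^2[r^l]\le C+\tfrac12[r^l].
$$
Hence the limit satisfies $[r]\le2C$.

The same integral estimate bounds $[H]$ for $H(p,\theta):=P\mathcal F(p+r(p,\theta))$. Since $(I-P)\mathcal F$ vanishes at these points, $H(\cdot,\theta)$ inherits (5). Use Lemma 2 to solve the last component of $H=0$ for the last coordinate of $p$, and substitute. The smaller system again satisfies (5), and its seminorm is bounded by Lemma 1. After $n$ steps and back substitution we have $[p]\le C$, and therefore $[y]\le C$. ■

**Theorem 3** *Under the assumptions of Theorem 2, for every $N$ there are at most $N$ points $\theta^i$ and convex polytopes $T_i$ covering $\Theta$ such that*
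$$
\tilde y(\theta):=y(\theta^i)+y'(\theta^i)(\theta-\theta^i),\qquad\tilde u:=g(S(\tilde y-q))
$$
*satisfy*

$$
\|y(\theta)-\tilde y(\theta)\|+\|u(\theta)-\tilde u(\theta)\|\le C(\Omega,m,c)\,N^{-2/m}\qquad\forall\theta\in T_i.\tag{8}
$$

**Proof:** We apply Dudley's argument [5] to $\varphi:=\varphi_y$. Let $D$ be the dense set of interior points at which both $y$ and $\varphi$ are differentiable. The image of $D$ under $\theta\mapsto\theta+\nabla\varphi(\theta)$ is bounded. Choose at most $N$ points $\theta^i\in D$ whose images form a $CN^{-1/m}$-net of it.

Let $l_i$ be the tangent of $\varphi$ at $\theta^i$. For each $\theta\in D$ there is an $i$ with
$$
\varphi(\theta)-l_i(\theta)\le(\nabla\varphi(\theta)-\nabla\varphi(\theta^i))\cdot(\theta-\theta^i)\le CN^{-2/m},
$$
because $4a\cdot a'\le|a+a'|^2$. By continuity, $\varphi-l_i\le CN^{-2/m}$ on $T_i:=\{l_i=\max_jl_j\}$.

Differentiating the inequality $\|\triangle y\|\le\triangle\varphi$ at $t=0$ gives $\|y-\tilde y\|\le\varphi-l_i$. The estimate for the control follows because $g$ is Lipschitz. ■

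**Remark 1** For $m=1$, Theorem 2 bounds the total variation of $y'$. In particular this holds along the quadratic loss path $0\le s\le1$, uniformly in the mesh and without strict complementarity.

Predicting the adjoint and then recovering the control is the update proposed in [6]. The new point is the global second order estimate. For obstacle problems, pointwise convexity of the solution operator has been exploited in [3]. That argument rests on a comparison principle, which is not used here. □

## 3 Control Reduction and Moving Active Sets

From now on $V_h=H^1(\Omega)$, and the bound is exact or treated by the quadratic loss. The numbers $\alpha>0$, $b>0$ and $s\ge0$ are fixed. Only the target varies.

We construct concentric annuli that pass a scalar signal inward. Each annulus reads its signal $t$ from a field of high angular order, which decays too fast to affect the annuli further inside. Its active set consists of small discs. Their areas are tuned so that the annulus emits a prescribed signal $F(t)$ inward and absorbs what the next annulus emits outward.

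Put
$$
B:=\kappa S^2(\alpha+S^2)^{-1},\qquad L:=\kappa^{-1}(\alpha\Delta^2+1),\qquad\omega:=-\kappa\alpha S(\alpha+S^2)^{-1}1 .
$$
We use targets $q=\alpha\Delta^2y^0+y^0$ with $y^0\in C_0^\infty(\Omega)$. With $w:=-v/\alpha$ and $\lambda:=(w-b)_+$, Theorem 1 gives $u=w-\kappa\lambda$ and $w=-\Delta y^0+B\lambda$. Hence

$$
\lambda=(-\Delta y^0-b+B\lambda)_+,\qquad\mathcal M=(y^0,1)+(\lambda,\omega).\tag{9}
$$

Since $\|B\|<1$, the $L_2$ error of any approximation to $\lambda$ is at most a constant times its residual in (9).

The operator $B$ maps $L_2$ into $L_\infty$. We have $LB=I$, and $BLZ=Z$ for compactly supported $Z\in H^4(\Omega)$. Also $L\omega=0$ and $\omega\not\equiv0$. By interior elliptic regularity, the kernel of $B$ differs from the radial fundamental solution of $L$ by a smooth function. It therefore has the form

$$
G(x,x')=G_1(x,x')\,|x-x'|^2\log|x-x'|+G_2(x,x'),\qquad G_1,G_2\in C^\infty(\Omega\times\Omega).\tag{10}
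$$

Fix integers $J,\ell\ge1$. For a large integer $n$ put

$$
W:=n^\ell,\qquad\epsilon_1:=n^{-26},\qquad\epsilon_2:=n^{-32},\qquad\gamma:=n^{-40}W^{-2},\qquad K:=(2\ell+40)J+1.\tag{11}
$$

Thus $n^{-K}=o(\gamma^J)$. A *table* is a smooth function $F:\mathbb R\to[-1,1]$ with $|F^{(l)}|\le C_lW^l$ for a fixed sequence $(C_l)$.

The symbols $O$ and $o$ refer to $n\to\infty$. They may depend on $J$, $\ell$ and the fixed geometry, but they are uniform in the tables and the parameters. A function is *moderate* if, for each $l$ and all large $n$, its $C^l$ norm is $O(W^{c(l)})$ with an exponent that depends **only on $l$**.

In a disc compactly contained in $\Omega$, take polar coordinates $(r,\vartheta)$. Fix disjoint annuli $\Sigma_j=\{r_j^-\le r\le r_j^+\}$, $j=0,\dots,J$, numbered inward, with
$$
\log(r_j^-/r_{j+1}^+)\ge2K\log(r_{j-1}^+/r_j^-),\qquad1\le j<J.
$$
They do not depend on $n$. For $j\ge1$ define the harmonic polynomials
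$$
H_j:=(r/r_j^-)^{\xi_j}\cos\xi_j\vartheta,\qquad\xi_j:=\big\lfloor\log n/\log(r_{j-1}^+/r_j^-)\big\rfloor .
$$
For large $n$ they satisfy

$$
|H_j|\le n\quad\text{for }r\le r_{j-1}^+,\qquad|H_j|\le n^{-K}\quad\text{for }r\le r_{j+1}^+,\ j<J.\tag{12}
$$

For radial $R$ we have $\Delta(RH_j)=(R''+(2\xi_j+1)R'/r)H_j$. The radial operator has the right inverse $I_{\xi_j}$, where
$$
I_\xi f(r):=\int_0^rt^{-2\xi-1}\int_0^t\tau^{2\xi+1}f(\tau)\,d\tau\,dt,\qquad\|I_\xi\|_{L_\infty\to L_\infty}\le\frac C{\xi+1}.
$$
Solve the Volterra equations
$$
R_j=1+\alpha^{-1}I_{\xi_j}^2(\kappa\epsilon_11_{\Sigma_j}-R_j),\qquad\zeta_j=\alpha^{-1}I_0^2(\kappa1_{\Sigma_j}-\zeta_j).
$$
Then $R_j=1+o(1)$, and $\zeta_j=0$ for $r<r_j^-$. Moreover,
$$
Z_j(t):=tR_jH_j+\tfrac12\epsilon_2t^2\zeta_j\qquad\text{satisfies}\qquad LZ_j(t)=1_{\Sigma_j}\big(\epsilon_1tH_j+\tfrac12\epsilon_2t^2\big).
$$

Let $\chi_j$ be a smooth radial cutoff that is 1 near the centre and falls to 0 strictly inside $\Sigma_j$. Put
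$$
\Gamma_j(t):=L(\chi_{j-1}Z_j(t))-LZ_j(t).
$$
This function is supported in $\Sigma_{j-1}$ and is quadratic in $t$. By (12) and interior estimates, its coefficients are $O(n)$ in every $C^l$ norm.

Given tables $F_1,\dots,F_J$ and a fixed smooth function $\rho$ supported in $\Sigma_J$, define

$$
\Lambda_j(t):=LZ_j(t)+\gamma\Gamma_{j+1}(F_j(t)),\qquad Y_j(t):=Z_j(t)+\gamma\chi_jZ_{j+1}(F_j(t)).\tag{13}
$$

For $j=J$, read $\Gamma_{J+1}(t)$ as $t\rho$ and $\chi_JZ_{J+1}(t)$ as $tB\rho$. The function $\Lambda_j$ is the source that the annulus $\Sigma_j$ should produce.

For $t_1\in[-1,1]$ put $t_{j+1}:=F_j(t_j)$ and $Z:=\sum_{j=1}^J\gamma^{j-1}\chi_{j-1}Z_j(t_j)$. The definitions give

$$
\Gamma_1(t_1)+\sum_{j=1}^J\gamma^{j-1}\Lambda_j(t_j)=LZ+\gamma^Jt_{J+1}\rho .\tag{14}
$$

The function $Z$ has compact support in the disc. On $\Sigma_j$ its terms with index below $j$ are $O(n^{-K})$ by (12), and its terms with index above $j+1$ vanish. Thus

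$$
Z=\gamma^{j-1}Y_j(t_j)+O(\gamma^J)\qquad\text{on }\Sigma_j,\quad1\le j\le J.\tag{15}
$$

Now fix $j\ge1$, drop the index, and put $e(t):=Y(t)-B\Lambda(t)$. A dot denotes differentiation in $t$. For $|t|\le2$ we have on $\Sigma$

$$
\dot\Lambda=\epsilon_1H+\epsilon_2t+O(n^{-39}),\qquad\ddot\Lambda=\epsilon_2+O(n^{-39}),\qquad\dot e=RH+O(n\epsilon_1).\tag{16}
$$

Since $Le=0$ in a fixed neighbourhood of $\Sigma$, the function $e$ is moderate in $(x,t)$, and

$$
\dot e=O(n),\qquad\ddot e=O(\epsilon_2)\qquad\text{in every }C^l(\Sigma).\tag{17}
$$

The key step is to reproduce the moments of $\Lambda(t)$ by the positive part in (9), with a threshold $\beta$ that is independent of $t$.

**Lemma 3** *For large $n$ there are a union $D^*\subset\Sigma$ of disjoint discs of total area $O(\epsilon_1)$, a moderate function $\beta$ on $D^*$, a moderate cutoff $0\le\varsigma\le1$ with compact support in $D^*$, and functions $\lambda(t)=O(n)$, $|t|\le1$, with the following properties.*

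*(i) On $D^*$ we have $\lambda(t)=(e(t)+B\lambda(t)-\beta)_+$, and $\lambda(t)=0$ wherever $\varsigma<1$.*

*(ii) For every polynomial $p$ of degree at most $n$, the number $(\lambda(t)-\Lambda(t),p)$ is independent of $t$.*

**Proof:** *Quadrature.* Let $\mathcal P$ be the polynomials of degree at most $n$, with the maximum norm $|\cdot|_\Sigma$ on $\Sigma$. The annulus is a union of discs of fixed radius, so Markov's inequality gives $|\nabla p|_\Sigma\le Cn^2|p|_\Sigma$.

Take a square grid of side $n^{-13}$. Let $x_i$ be the centres of those squares that lie in $\Sigma$ and satisfy $|H(x_i)|\ge n^{-5}$. The rest of $\Sigma$ consists of a boundary strip of area $O(n^{-13})$ and a subset of $\{|H|\le2n^{-5}\}$, which has area $O(n^{-5})$. Put $\langle p,p'\rangle:=\epsilon_1\sum_ip(x_i)p'(x_i)$.

By Markov's inequality, $|p|\ge\frac12|p|_\Sigma$ on some disc of radius $cn^{-2}$ in $\Sigma$. Hence $|p|_\Sigma^2\le Cn^4\langle p,p\rangle$. For a functional $f$ on $\mathcal P$, define $\mathcal Rf\in\mathcal P$ by $\langle\mathcal Rf,p\rangle=f(p)$. Functions act as functionals by integration.

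For $|p|_\Sigma\le1$, the quadrature error is $O(n^{-5})$ for $\int_\Sigma p$ and $O(n^{-10})$ for $\int_\Sigma Hp$. Since $1,H\in\mathcal P$, we obtain

$$
|\mathcal Rf|_\Sigma\le Cn^4\|f\|_{\mathcal P^*},\qquad\mathcal R1_\Sigma=1+O(n^{-1}),\qquad\mathcal R(1_\Sigma H)=H+O(n^{-6}).\tag{18}
$$

*A linear problem.* By (16), $\phi_i:=\dot e(x_i,0)=(1+o(1))H(x_i)$. Consider vectors $\mu$ in the box
$$
|\mu_i-\epsilon_1H(x_i)|\le\tfrac12\epsilon_1n^{-5}.
$$
Let $D_i$ be the disc about $x_i$ with area $\pi\varrho_i^2=\epsilon_1\mu_i/\phi_i$. All radii $\varrho_i$ are comparable to $\epsilon_1$. The union $D$ of these discs has area $O(\epsilon_1)$. Consider the equation

$$
z=\dot e(t)+B(1_Dz).\tag{19}
$$

Rescale each $D_i$ to the unit disc. Then (19) becomes a system $\hat z=\hat e+T\hat z$, whose blocks have kernels $\varrho_{i'}^2G(x_i+\varrho_i\hat x,x_{i'}+\varrho_{i'}\hat x')$.

Off the diagonal these kernels are smooth. All their derivatives in $\hat x$, $\hat x'$ and the logarithms of the radii are $O(\epsilon_1^2)$, because the distances between the discs exceed their radii. By (10), a diagonal kernel has the form $k_1\log|\hat x-\hat x'|+k_2$, with smooth $k_1,k_2$ obeying the same bounds. Such a kernel acts boundedly on each Sobolev space $H^l$ of the unit disc. This is classical for the logarithmic potential, and follows in general by expanding $k_1$ in a Fourier series.

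There are $O(\epsilon_1^{-1})$ blocks in a row. Thus $T$ and all its derivatives with respect to $(\log\varrho_i)\in\ell_\infty$ have norm $O(\epsilon_1)$ on $\ell_\infty(H^l)$. Hence (19) has a unique solution, and it depends smoothly on $(\mu,t)$. By (17), in the maximum norm,

- $\hat z_i-\phi_i$ and its derivative with respect to $(\log\varrho_i)$ are $O(n\epsilon_1)$;
- $\partial_t\hat z_i=O(\epsilon_2)$.

*Choice of the radii.* Define the functional
$$
E(\mu,t)(p):=\int_Dzp-\epsilon_1\sum_i\mu_ip(x_i)=\sum_i\int_{D_i}\big(zp-\phi_ip(x_i)\big).
$$
The preceding bounds and Markov's inequality show that $E$ and its derivative with respect to $(\log\varrho_i)$ are $O(n^3\epsilon_1^2)$ in $\mathcal P^*$. Also $\partial_tE=O(\epsilon_1\epsilon_2)$. Consider the equation

$$
\mu_i=\mathcal R\big(\dot\Lambda(t)-E(\mu,t)\big)(x_i).\tag{20}
$$

By (16) and (18), its right hand side is $\epsilon_1H(x_i)+O(\epsilon_1n^{-6})$, so it lies in the interior of the box. Since $|\partial\log\varrho_i/\partial\mu_i|\le n^5/\epsilon_1$, its Lipschitz constant in $\mu\in\ell_\infty$ is $O(n^{12}\epsilon_1)=o(1)$.

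Therefore (20) has a solution $\mu(t)$ for $|t|\le2$, and repeated differentiation shows that it is moderate. By the definition of $\mathcal R$,

$$
\int_{D(t)}z(t)\,p=(\dot\Lambda(t),p)\qquad\forall p\in\mathcal P.\tag{21}
$$

Differentiating (20) once and using (16) and (18) gives
$$
\dot\mu_i=\epsilon_2(1+o(1))>0 .
$$
Thus $D_i(t)$ grows if $\phi_i>0$ and shrinks if $\phi_i<0$, with $|\dot\varrho_i|\ge cn^{-33}$. By (19), $z=\phi_i+O(n\epsilon_1)$ within distance $O(\epsilon_1)$ of $x_i$. So $z$ has the sign of $\phi_i$ there.

*The threshold.* Let $\phi_i>0$. In the other case reverse the direction of $t$ in this construction. For $x\in D_i(2)$, let $\tau_0(x)$ be the first $t\in[-2,2]$ with $x\in\overline{D_i(t)}$.

Let $\sigma$ be a mollification of $\max\{t,-7/4\}$ with an even nonnegative kernel supported in $[-\frac18,\frac18]$, and put $\tau:=\sigma\circ\tau_0$. Then $\tau$ is moderate, $\tau\ge\tau_0$, and $\tau=\tau_0$ where $\tau_0\ge-3/2$. For $|t|\le3/2$ define
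$$
\lambda(x,t):=\int_{\tau(x)}^tz(x,t')\,dt'\quad\text{on }D_i(t),\qquad\lambda(x,t):=0\quad\text{outside }D(t).
$$
Only values of $z$ with $x\in\overline{D_i(t')}$ occur here. Hence $\lambda(t)$ is moderate on each $\overline{D_i(t)}$.

We have $\dot\lambda=1_Dz$, so (21) proves (ii). By (19), the function $w:=e+B\lambda$ satisfies $\dot w=z$. On $D_i^*:=D_i(3/2)$ put
$$
\beta:=w(3/2)-\lambda(3/2).
$$
The bounds for $T$ show that $\beta$ is moderate. On $D_i^*$ we have $w(t)-\beta=\int_\tau^tz\,dt'$ with $z>0$. Therefore $(w(t)-\beta)_+=\lambda(t)$.

Finally, choose $\varsigma=1$ on $D_i(1)$ with support in $D_i^*$. The lower bound for $|\dot\varrho_i|$ allows a moderate choice. ■

We now assemble the annuli. The targets will be quadratic in the parameters:

$$
q(\theta)=q_0+\sum_{i=1}^m(\theta_iq_i+\theta_i^2q_i'),\qquad q_0,q_i,q_i'\in C_0^\infty(\Omega).\tag{22}
$$

**Theorem 4** *There are $q^*\in C_0^\infty(\Omega)$, a number $\mathcal M^*$, and for each $k$ a number $c_k$, with the following property. Given $J$ and $\ell$, let $\Phi$ be one of two functions on $[-1,1]^m$:*

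- *$\Phi_1(t)=\sum_i4^{-i}t_i$;*
- *a certain function $\Phi_2$, independent of $n$ and of the tables, that vanishes if some $t_i\le0$ and satisfies $\Phi_2(1,\dots,1)\ne0$.*

*Let $n$ be large, let $F_{ij}$ be tables, and let $0<A\le W^{-c_k}\gamma^J$. Then there is a target (22) with $\|q-q^*\|_{C^k(\bar\Omega\times\Theta)}\le1/W$ such that, uniformly on $\Theta$,*

$$
\mathcal M(\theta)=\mathcal M^*+A\big(\Phi(\bar t_1,\dots,\bar t_m)+o(1)\big),\qquad\bar t_i:=F_{iJ}\circ\dots\circ F_{i1}(\theta_i).\tag{23}
$$

**Proof:** *The background.* Choose $x^*\in\Omega$ with $\omega(x^*)\ne0$, and a cutoff in $C_0^\infty(\Omega)$ equal to 1 near $x^*$. For $f$ supported in a small disc $U$ about $x^*$, let $\mathcal Ef$ be this cutoff times the Newtonian potential of $f$.

Then $-\Delta\mathcal Ef=f$ in $U$, and $|\Delta\mathcal Ef|\le C\|f\|_{L_1}$ outside $U$, with $C$ independent of small $U$. Fix $U$ so that $C|U|\le\frac12$ and $\omega$ has no zero in $\bar U$.

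Take $f^*\in C_0^\infty(U)$ with $0\le f^*\le b$ and $f^*=b$ on a smaller disc $U'$. Let $q^*$ be the target belonging to $y^0=\mathcal Ef^*$, and put $\mathcal M^*:=(\mathcal Ef^*,1)$.

*An approximate solution.* Place $m$ systems of annuli in disjoint closed discs in $U'$. The $i$-th system has input $\theta_i$, tables $F_{ij}$ and final source $\rho_i$. Index the annuli with $j\ge1$ by $\nu=(i,j)$. Denote their signals by $t_\nu$ and put $A_\nu:=\gamma^{j-1}$. With the functions of Lemma 3, define
$$
\tilde\lambda:=\sum_\nu A_\nu\lambda_\nu(t_\nu),\qquad p_\theta:=\sum_iB\Gamma_{i1}(\theta_i).
$$

Write $\lambda_\nu(t)-\Lambda_\nu(t)=a_\nu+d_\nu(t)$, where $a_\nu$ is the value at $t=0$. Both terms are supported in $\Sigma_\nu$ and bounded in $L_1$. Moreover $d_\nu(t)$ is orthogonal to $\mathcal P$.

By Jackson's theorem, functions that are smooth near $\Sigma_\nu$ are approximated there from $\mathcal P$ with error $O(n^{-K})$. Apply this to $\omega$ and to $G(x,\cdot)$. We obtain $(d_\nu,\omega)=O(n^{-K})$, and $Bd_\nu=O(n^{-K})$ on fixed compact subsets of $\Omega\setminus\Sigma_\nu$.

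Now apply $B$ to (14) and use (15). On $\Sigma_\nu$ this yields

$$
p_\theta+B\tilde\lambda=A_\nu\big(e_\nu(t_\nu)+B\lambda_\nu(t_\nu)\big)+g_\nu+O(\gamma^J),\qquad g_\nu:=\sum_{\nu'\ne\nu}A_{\nu'}Ba_{\nu'}.\tag{24}
$$

The function $g_\nu$ is independent of $\theta$, and all its derivatives are bounded on $\Sigma_\nu$. Put
$$
\beta:=\varsigma_\nu(A_\nu\beta_\nu+g_\nu)+(1-\varsigma_\nu)n^2\quad\text{on }D_\nu^*,\qquad\beta:=n^2\quad\text{elsewhere}.
$$
This function is moderate.

Since $p_\theta+B\tilde\lambda=O(n)$, the residual $\tilde\lambda-(p_\theta+B\tilde\lambda-\beta)_+$ vanishes outside the sets $D^*_\nu$. On these sets it is $O(\gamma^J)$, by (24) and Lemma 3(i). Their area tends to zero, so

$$
\|\tilde\lambda-(p_\theta+B\tilde\lambda-\beta)_+\|=o(\gamma^J).\tag{25}
$$

Testing (14) with $\omega$ and using $L\omega=0$ gives

$$
(\tilde\lambda,\omega)=\sum_\nu A_\nu(a_\nu,\omega)-\sum_i(\Gamma_{i1}(\theta_i),\omega)+\gamma^J\sum_i(\rho_i,\omega)\,\bar t_i+o(\gamma^J).\tag{26}
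$$

For $\Phi_1$, choose $(\rho_i,\omega)=4^{-i}$. The third term in (26) is then $\gamma^J\Phi_1(\bar t)$.

*The function $\Phi_2$.* Choose $x_0\in U'$ outside the $m$ discs. The functions $\omega$ and $G(x_0,\cdot)$ are analytic on $\Omega\setminus\{x_0\}$, and only the second is singular at $x_0$. They are therefore linearly independent on each annulus, and we can choose $\rho_i$ with
$$
(\rho_i,\omega)=0,\qquad B\rho_i(x_0)=1 .
$$
Fix a small closed disc $D_0$ about $x_0$ on which all $|B\rho_i-1|\le1/(4m)$. Let $\lambda_0(t)$ be the fixed point of the contraction
$$
\lambda_0\mapsto1_{D_0}\Big(\sum_it_iB\rho_i-m+\tfrac12+B\lambda_0\Big)_+,
$$
and put $\Phi_2(t):=(\lambda_0(t),\omega)$. Zero is the fixed point if some $t_i\le0$, and it is not the fixed point if all $t_i=1$. Since $\lambda_0\ge0$ and $\omega$ has one sign on $D_0$, the function $\Phi_2$ has the stated properties.

Add $\gamma^J\lambda_0(\bar t)$ to $\tilde\lambda$. This preserves (24). Take a fixed cutoff $0\le\varsigma_0\le1$, supported in $U'$ away from the $m$ discs, with $\{\varsigma_0=1\}=D_0$. On its support redefine
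$$
\beta:=\varsigma_0\Big(\sum_\nu A_\nu Ba_\nu+\gamma^J(m-\tfrac12)\Big)+(1-\varsigma_0)n^2 .
$$
By (14), the residual on $D_0$ is $O(n^{-K})$. On the rest of the support it is $O(\gamma^J)$, and it vanishes unless $1-\varsigma_0\le C\gamma^J$. That set has area $o(1)$ outside $D_0$. Hence (25) remains true, and (26) holds with third term $\gamma^J\Phi_2(\bar t)$.

*The target.* Let $\eta:=A\gamma^{-J}\le W^{-c_k}$. Take $\chi^*\in C_0^\infty(U)$ equal to 1 on the support of $f^*$, and $y^1\in C_0^\infty(\Omega\setminus\bar U)$ with $(y^1,1)=1$. Define
$$
y^0:=\mathcal Ef^*+\eta\,\mathcal E\big(\chi^*(p_\theta-\beta)\big)-\eta\,Q(\theta)\,y^1,
$$
where $Q(\theta)$ is the sum of $(\mathcal E(\chi^*(p_\theta-\beta)),1)$ and the first two terms on the right of (26).

The functions $\chi^*p_\theta$, $\beta$ and $Q$ are moderate. Thus a number $c_k$ depending only on $k$ ensures both $\|q-q^*\|_{C^k}\le1/W$ and $\eta n^2\to0$. If necessary, mollify $\beta$ with uniform error $o(\gamma^J)$. The target then has the form (22).

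Insert $\eta\tilde\lambda$ into (9). On $U'$ the argument of the positive part is $\eta(p_\theta+B\tilde\lambda-\beta)$. On the rest of the support of $f^*$ it is at most this quantity, which is negative there. Elsewhere it is at most $-b/2+o(1)$.

By (25) the residual is $o(A)$, so $\|\lambda-\eta\tilde\lambda\|=o(A)$. Now (9) and (26) give (23). ■

**Remark 2** Sources of the form $LZ$ with compactly supported $Z$ are the classical nonradiating sources [4]. The quadrature in Lemma 3 is a norming set argument as in [2].

The decisive feature of Theorem 4 is that $c_k$ does not depend on $J$. The price of $C^k$ smoothness is paid once. Each further annulus can multiply the number of oscillations by $W$, at a loss of little more than $W^{-2}$ in amplitude. □

## 4 Examples with Smooth Data

Consider finite covers of $\Theta$ by convex sets $T$. On each $T$ allow a rational function without poles in $T$ whose numerator and denominator have total degree at most $p_T$. Let $E_N(\mathcal M)$ be the infimum of the uniform errors of such approximations to $\mathcal M$, subject to
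$$
\sum_T(p_T+1)^m\le N .
$$
This class includes anisotropic $hp$-approximation on arbitrary simplicial or box meshes. Under the assumptions of Theorem 2, estimate (8) gives $E_N(\mathcal M)=O(N^{-2/m})$.

**Theorem 5** *Fix $\alpha>0$ and a constant bound $b>0$, imposed exactly or by the quadratic loss with a fixed $s$, and let $V_h=H^1(\Omega)$.*

*(a) Let $k\in\mathbb N$ and $\varepsilon>0$. For every large $N$ there is a target $q^N$ of the form (22) with*
$$
E_N(\mathcal M)\ge N^{-2/m-\varepsilon},
$$
*and $q^N\to q^*$ in $C^k(\bar\Omega\times\Theta)$.*

*(b) Let $k\in\mathbb N$, $\varepsilon>0$ and $N$ be large. Consider any deterministic method that sees the target only through $N$ adaptively chosen values of $\mathcal M$, each supplied with an error of at most $N^{-2/m-\varepsilon}$. Its worst case uniform error, over these sampling errors and the targets (22) with $\|q-q^*\|_{C^k}\le1$, is at least $N^{-2/m-\varepsilon}$.*

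*(c) There is a single target $q\in C^\infty(\bar\Omega\times\Theta)$ such that*
$$
\limsup_{N\to\infty}N^{2/m+\varepsilon}E_N(\mathcal M)=\infty\qquad\forall\varepsilon>0 .
$$

**Proof:** Choose $\ell$ and $J$ so that
$$
\frac{2J+40J/\ell+c_k}{J-1}<2+m\varepsilon .
$$
Let $n$ be minimal with $W^{(J-1)m}\ge N+2$, and put $\tau_N:=N^{-2/m-\varepsilon}$. For large $N$, any fixed positive multiple of $\tau_N$ is an admissible amplitude $A$ in Theorem 4.

(a) Take $\Phi_1$, all tables equal to $\cos(\pi Wt)$, and $A=6\cdot4^m\tau_N$. The composition $F$ of the $J$ tables has $M:=(2W)^J$ intervals of monotonicity in $[-1,1]$. Its values at their endpoints, which we call nodes, are alternately $\pm1$.

Suppose that an approximation has error less than $\tau_N$. On each cell $T$ we then obtain a rational function $P$ of degree at most $p_T$ with
$$
\Big|P-\sum_i4^{-i}F(\theta_i)\Big|\le\tfrac13\,4^{-m}.
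$$
Along a segment in $T$, the function $P$ is bounded by 1 and has at most $2p_T+1$ monotone pieces. Its variation is therefore at most $4p_T+2$.

Let $n_i$ be the number of nodes in the $i$-th coordinate projection of the segment. Sum the absolute increments of $P$ between the corresponding points. This gives
$$
\tfrac23\,4^{-i}(n_i-1)\le4p_T+2+2\sum_{l<i}(n_l+1).
$$
By induction, $n_i\le C(m)(p_T+1)$. Hence $T$ contains at most $C(m)(p_T+1)^m$ of the $(M+1)^m$ points whose coordinates are all nodes. It follows that $N\ge c\,W^{Jm}$, which contradicts the choice of $n$ for large $N$.

(b) Take $\Phi_2$ and $A=3\tau_N/|\Phi_2(1,\dots,1)|$. Let $\sigma$ be smooth and nondecreasing, with $\sigma(t)=\operatorname{sign}t$ for $|t|\ge1$. Divide $[-1,1]$ into $W$ equal open intervals. For $j<J$ let
$$
F_{ij}(t):=\sigma(W(t-c_{ij})),
$$
where $c_{ij}$ is the centre of one of these intervals. Let $F_{iJ}(t):=\cos(\pi t/2)$.

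If a signal misses its chosen interval, the following signals equal $\pm1$ and the output $\bar t_i$ is zero. By continuity, $\bar t_i=1$ for some value of $\theta_i$.

The $W^{(J-1)m}$ choices of the centres thus give functions $\Phi_2(\bar t(\theta))$ that are nonzero on pairwise disjoint sets. Indeed, at the first stage where two choices differ, the same signal would have to lie in two disjoint intervals. Each of these functions attains the value $\Phi_2(1,\dots,1)$.

Answer every query by $\mathcal M^*$. At least two of the sets contain no query point. By (23), the answers are admissible for both corresponding targets when $N$ is large. Their functions $\mathcal M$ differ somewhere by $(3-o(1))\tau_N$. So the error is at least $\tau_N$ for one of them.

(c) Choose cubes $\Theta_k\subset\Theta$ and smooth cutoffs $\varsigma_k$ with disjoint supports and $\varsigma_k=1$ on $\Theta_k$. Apply (a) with smoothness $k$ and $\varepsilon=1/k$, and rescale the parameters from $\Theta$ to $\Theta_k$. Take $N_k\ge k$ so large that the rescaled target $q^{(k)}$ satisfies
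$$
\|\varsigma_k(q^{(k)}-q^*)\|_{C^k}\le2^{-k}.
$$
Then $q:=q^*+\sum_k\varsigma_k(q^{(k)}-q^*)$ is $C^\infty$. The intersection of a convex cell with $\Theta_k$ is convex, so $E_{N_k}(\mathcal M)\ge N_k^{-2/m-1/k}$ for all $k$. ■

**Remark 3** The lower bounds pass to the state in $L_2(\Omega)$, because $\mathcal M$ is a bounded functional of it. Without the bound, the targets (22) give a state that is a quadratic polynomial in $\theta$. The entire loss therefore comes from the constraint.

Finite dimensional parametric programs can have exponentially many pieces [13, 11], and composing oscillating functions is a standard device for deep networks [14]. In those constructions the matrices may be chosen freely. Here the operator, the control cost and the bound are fixed, and only a smooth target is available. □

**Remark 4** The quadratic terms in (22) cannot always be omitted. If $B$ preserves positivity and $q$ is affine in $\theta$, then fixed point iteration in (9) shows that $\lambda(x,\cdot)$ is convex. Along a line in $\Theta$, each point $x$ then switches between $\lambda=0$ and $\lambda>0$ at most twice. The family (22) is, however, part of an affine family with $2m$ parameters.

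Theorem 5 is a worst case statement, and its examples lie near the degenerate target $q^*$. It does not cover analytic or generic targets, or the smoothed exact penalty. Whether Theorem 2 has an analogue for state constraints is left open. □
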